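# Difficult Traveling Salesman Problems from a Single Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadimitriou and Steiglitz proved that there are symmetric traveling salesman problems on $n=8k$ cities with a unique optimal tour, of cost $n$, and exactly $2^{k-1}(k-1)!$ next-best tours, each of arbitrarily large cost and each $3k$ edges away from the optimum. We give a short proof of this result, with the same parameters, using different instances. A single ladder replaces their ring of gadgets. The one lemma needed says that a tour which avoids the first rung of the ladder has no choices left. As in the original, the costs are nonnegative integers and need not satisfy the triangle inequality.

---

LOCAL SEARCH for the traveling salesman problem (TSP), as developed by Lin [2] and Lin and Kernighan [3], improves a tour by exchanging some of its edges. Papadimitriou and Steiglitz [5] showed that exchanges of fewer than three-eighths of the edges can leave factorially many local optima, all arbitrarily worse than the best tour. Their proof uses an eight-vertex gadget, the *diamond*, which grew out of the reduction in [4] (see also [6, Section 19.9]). They classify the ways a tour can cross a diamond, connect $k$ diamonds so that all must be crossed in the same way, and then identify the best and next-best tours from the two resulting modes. We know of no earlier proof that avoids the diamond.

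The proof below has no gadget and no modes to classify or propagate. It rests on two observations:

1. In a ladder, the first rung that a tour uses would close a short circuit. This gives uniqueness of the optimum.

2. If the intended next-best tours pay for one common edge and nothing else, no further analysis is needed to show that they are next-best.

Several ingredients are borrowed. From [5] we take the source of the factor $2^{k-1}(k-1)!$, namely $k$ paths whose ends can be joined freely, and the idea of making every such joining pay for an expensive edge. A single penalized edge also appears in a reduction of De Biasi [1]. It is a standard fact that a ladder has only one hamiltonian circuit, and forcing a unique circuit through a graph with a large clique is familiar from the graphs of Sheehan [7]. What we add is a way of threading the $k$ paths through a ladder.

We regard a tour as a set of undirected edges. Two tours *differ in $d$ edges* if each has $d$ edges that the other lacks. A tour is *next-best* if it is cheapest among the tours that are not optimal.

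Section 1 contains the complete proof of the main result of [5], the existence statement made in its abstract and established in its Lemma 2. Section 2 is a supplement showing that the cost values $0,1,M,2M$ used there also work for our graph. We do not revisit the separate results of [5] on the triangle inequality and non-symmetric problems.

## 1. A CLASS OF LADDER TSP's

Fix an integer $k\ge1$ and put $m=2k$. The $8k$ cities are $x_i,u_i,a_i,b_i$ for $i=1,\dots,m$.

*Definition 1.* Let $C$ be the tour that visits the cities in the cyclic order

$$b_m\cdots b_2\,b_1\;(x_2u_2a_2)\cdots(x_mu_ma_m)\;(x_1u_1a_1).$$

The graph $G$ consists of $C$, the *rungs* $a_ib_i$ for $1\le i\le m$, and the *links* $x_ix_j$ for all $i\ne j$ (see Figure 1). No rung or link lies on $C$. We call $a_1b_1$ the *first rung*.

```
x2══u2══a2──x3══u3══a3──x4══u4══a4──x1══u1
│       ║           ║           ║       ║
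b1══════b2──────────b3══════════b4──────a1
║                                       ║
╚══════════════ first rung ═════════════╝
```

*Figure 1.* The graph $G$ for $k=2$, with the links omitted. The tour $C$ is the perimeter of the upper strip. Double lines show the paths $P_1$ and $P_3$ defined below.

**LEMMA 1.** *The only tour in $G$ that avoids the first rung is $C$.*

*Proof.* Let $T$ be such a tour. Call every $u_i$ *forced*, and call $a_i$ and $b_i$ *forced* if the rung $a_ib_i$ is not in $T$. A forced city has only its two edges of $C$ available, so $T$ contains both.

Suppose $T$ uses a rung, and let $j\ge2$ be least with $a_jb_j\in T$. Every edge of the path

$$b_j\cdots b_1\;(x_2u_2a_2)\cdots(x_ju_ja_j)$$

has an end that is some $u_i$, or some $a_i$ or $b_i$ with $i<j$. These cities are forced, so $T$ contains the path. With the rung $a_jb_j$ it forms a circuit that misses $x_1$, which is impossible.

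Hence $T$ uses no rung, and all cities other than the $x_i$ are forced. Every edge of $C$ has such an end, so $T=C$. ∎

Given an integer $L>8k$, we turn $G$ into an instance of the TSP in three steps.

1. Let $H$ be the subgraph consisting of all the links and the $k$ disjoint paths
$$P_i=x_i\,u_i\,a_i\,b_i\,b_{i+1}\,a_{i+1}\,u_{i+1}\,x_{i+1},\qquad i=1,3,\dots,m-1,$$
which together cover the cities. Give the first rung cost $L$, and every other edge of $H$ cost $0$.

2. Each $P_i$ consists of two rungs and five edges of $C$, so exactly $3k$ edges of $C$ lie outside $H$. Give these positive integer costs with sum $8k$, say $2$ for $k$ of them and $3$ for the rest.

3. Give every pair of cities that is not an edge of $G$ cost $L+1$.

**THEOREM 1.** *For all integers $k\ge1$ and $L>8k$, this symmetric TSP on $n=8k$ cities has the following properties.*

*(a) There is exactly one optimal tour, and it costs $n$.*

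*(b) There are exactly $2^{k-1}(k-1)!$ next-best tours, and they cost $L$.*

*(c) Each next-best tour differs from the optimal tour in exactly $3k$ edges, so no exchange of fewer than $3k$ edges improves it.*

*Proof.* The tour $C$ costs $8k$. A tour not contained in $G$ costs more than $L$. By Lemma 1, a tour in $G$ other than $C$ uses the first rung. It therefore costs at least $L$, with equality exactly when it lies in $H$. This proves (a).

The interior cities of the $P_i$ have degree two in $H$. Hence the tours in $H$ are precisely the ways of joining these $k$ paths into one circuit by links. Holding $P_1$ and its direction fixed, we can order the other paths in $(k-1)!$ ways and direct them in $2^{k-1}$ ways, and each tour arises once. This proves (b).

The edges of such a tour that are not on $C$ are its $2k$ rungs and its $k$ links. Since $C$ is the only cheaper tour, (c) follows. ∎

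The choice $L=M+5k$, with $M>3k$, gives the next-best cost stated in [5].

## 2. THE ORIGINAL COST VALUES

The costs above were chosen to keep the proof short. With one more count, the four values used in [5] serve as well.

**LEMMA 2.** *Let $M>5k$ be an integer. Assign cost $1$ to the edges of $C$, cost $M$ to the first rung, cost $0$ to the other rungs and the links, and cost $2M$ to all pairs outside $G$. Then (a), (b) and (c) hold with $L=M+5k$.*

*Proof.* The tour $C$ costs $8k<L$, and a tour not contained in $G$ costs at least $2M>L$. Let $T\ne C$ be a tour in $G$ with $r$ rungs and $s$ links. It uses the first rung by Lemma 1, so it costs $M+8k-r-s$.

Since $u_i$ has degree two in $G$, the tour $T$ contains every edge $x_iu_i$, and so has at most one link at each $x_i$. Thus $s\le k$. Also $r\le2k$, so $T$ costs at least $L$.

Equality holds for the tours in $H$. Conversely, suppose that $r=2k$ and $s=k$. Then the links of $T$ and the paths $x_iu_ia_ib_i$ supply two edges at each $x_i$, $u_i$ and $a_i$, and one at each $b_i$. The remaining edges of $T$ form a perfect matching of the path $b_1b_2\cdots b_m$, which can only be $\{b_ib_{i+1}: i\text{ odd}\}$. Hence $T$ lies in $H$.

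The optimal and next-best tours are therefore the same as in Theorem 1. ∎
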